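# Error Bounds for Subsampled Empirical Entropy via a Single Swap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The empirical entropy of a large dataset can be approximated from a subsample drawn without replacement. Wang and Ding (KDD 2019) proved a confidence interval for this approximation by combining a martingale inequality for random permutations with a separate analysis of the bias. We give a short, self-contained proof of their theorem. We exchange one element of the subsample at random and use only the symmetry of that exchange, convexity, and Markov's inequality. The proof covers every subsample size and confidence level, keeps the exact bias term and the finite population correction, and yields a slightly stronger statement.

## 1 INTRODUCTION

Feature selection and decision tree learning evaluate the empirical entropy of many columns, and each exact evaluation scans the whole dataset. A random subsample is much cheaper to scan. It can replace the full data when the resulting error comes with a guarantee.

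Wang and Ding [10, Theorem 3.1] provide this guarantee. They bound the entropy $\mathcal H_D$ of a dataset $D$ in terms of the entropy $\mathcal H_S$ of a subsample $S$. Their proof passes through the mean $E[\mathcal H_S]$ and has two parts. The first controls $\mathcal H_S-E[\mathcal H_S]$ by maximizing the effect of changing one element and then invoking the permutation inequality of El-Yaniv and Pechyony [5], which rests on a martingale argument. The second controls $\mathcal H_D-E[\mathcal H_S]$ by comparing the Kullback-Leibler and $\chi^2$ divergences and using the variance of the hypergeometric distribution.

In this work, we compare $\mathcal H_S$ with $\mathcal H_D$ directly. Suppose that a random element of $D$ enters the subsample and a random element of $S$ leaves it. Averaging over the entering element gives an average over $D$, and averaging over the leaving element gives an average over $S$. Yet the two elements play symmetric roles, because the swap is reversible. This symmetry forces the two entropies to be close.

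Our contributions are as follows.

- We prove the full theorem from this one swap. The proof uses no martingale, no divergence comparison and no hypergeometric moment, and it cites no external result. The symmetry is turned into a tail bound by a short calculation due to Chatterjee [3], which we give in full. (Sections 2.3 and 3.1)
- We show that the same proof handles mutual information and related aggregations without a union bound over their terms. (Section 3.2)

## 2 PRELIMINARIES

We fix notation, describe the swap, and derive the tail bound that it provides.

### 2.1 Empirical Entropy

The dataset $D$ has $N\ge2$ elements, each with a value in $[c]$. Elements with equal values are regarded as distinct. The subsample $S$ is uniform among the subsets of $D$ of size $M$, where $1\le M\le N$. Value $i$ occurs $n_i$ times in $D$ and $m_i$ times in $S$, and its frequencies are $q_i=n_i/N$ and $p_i=m_i/M$. Logarithms are natural. With $\phi(t)=-t\log t$ and $\phi(0)=0$,

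$$\mathcal H_D=\sum_{i=1}^c\phi(q_i),\qquad \mathcal H_S=\sum_{i=1}^c\phi(p_i).$$

If an element $z$ has value $i$, we write $p(z)$ for $p_i$, and likewise for other vectors indexed by $[c]$.

### 2.2 A Random Swap

Given $S$, draw $y$ uniformly from $D$. If $y\in S$, set $x=y$. Otherwise, draw $x$ uniformly from $S$. Let $S'=(S\setminus\{x\})\cup\{y\}$. The swap has two properties.

- **Uniformity.** Given $S$, the element $x$ is uniform on $S$, the element $y$ is uniform on $D$, and $S'\ne S$ with probability $(N-M)/N$.
- **Symmetry.** Interchanging $(S,x)$ and $(S',y)$ preserves their joint distribution. Indeed, it fixes each outcome with $x=y$, and it permutes the outcomes with $x\neq y$, which are equally likely.

For any function of $(S,x)$, a prime denotes the same function evaluated at $(S',y)$. In particular, $p'$ is the frequency vector of $S'$.

### 2.3 Concentration Inequality

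**Lemma 2.1.** *Let $M<N$ and $L>0$. Suppose that $W=W(S)$ and $a=a(S,x)$ always satisfy*

$$|W-W'|\le \frac LM,\qquad |a-a'|\le L,\qquad W\le E[a-a'\mid S].$$

*Put $\sigma=L\sqrt{(N-M)/(MN)}$. For every $\alpha\in(0,1)$, we have $W\le\sigma\sqrt{\log(1/\alpha)}$ with probability at least $1-\alpha$.*

*Proof.* Convexity of the exponential gives $|e^s-e^t|\le\frac12|s-t|(e^s+e^t)$. For $\lambda\ge0$, using symmetry in both equalities and uniformity in the last one,

$$\begin{aligned}
E[We^{\lambda W}]&\le E[(a-a')e^{\lambda W}]=\tfrac12E\big[(a-a')(e^{\lambda W}-e^{\lambda W'})\big]\\
&\le\frac{\lambda L^2}{4M}E\big[\mathbf 1_{S'\ne S}\,(e^{\lambda W}+e^{\lambda W'})\big]=\frac{\lambda\sigma^2}{2}E[e^{\lambda W}].
\end{aligned}$$

Thus $\frac{d}{d\lambda}\log E[e^{\lambda W}]\le\lambda\sigma^2/2$, and so $E[e^{\lambda W}]\le e^{\lambda^2\sigma^2/4}$. For $t>0$, Markov's inequality with $\lambda=2t/\sigma^2$ gives $P\{W\ge t\}\le e^{-t^2/\sigma^2}$. ◻

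## 3 THEORETICAL BOUNDS

Each end of the confidence interval now follows from a choice of the function $a$.

### 3.1 Entropy

Define

$$\epsilon_\alpha=\sqrt{\frac{8(N-M)\log\frac1\alpha}{MN}}\,\log M,\qquad B=1+\frac{(c-1)(N-M)}{M(N-1)}.$$

Apart from its last sentence, the following is Theorem 3.1 of [10].

**Theorem 3.1.** *For every $\alpha\in(0,1)$, each of the inequalities*

$$\mathcal H_D\ge\mathcal H_S-\epsilon_\alpha,\qquad\qquad \mathcal H_D\le\mathcal H_S+\epsilon_\alpha+\log B$$

*holds with probability at least $1-\alpha$. For $\alpha\in(0,0.5)$, they hold together with probability at least $1-2\alpha$. When $M\ge2$, these statements remain true with $\epsilon_\alpha$ replaced by*

$$\epsilon^*_\alpha=(1+\log M)\sqrt{\frac{(N-M)\log\frac1\alpha}{MN}}\ \le\ \epsilon_\alpha .$$

*Proof.* If $M=N$, then $\mathcal H_S=\mathcal H_D$. If $M=1$, the claim reads $0\le\mathcal H_D\le\log c$. So let $2\le M<N$ and $L=1+\log M$. Since $L\le(1+1/\log2)\log M<\sqrt8\log M$, it suffices to treat $\epsilon_\alpha^*$. Since $B$ increases with $c$, we may assume that every value occurs in $D$.

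**Step 1: a truncated tangent.** For a probability vector $r$ on $[c]$, let $w_i=-1-\log r_i$ if $r_i\ge1/M$, and $w_i=\log M$ otherwise. All the $w_i$ lie in $[-1,\log M]$, an interval of length $L$. We claim that

$$\mathcal H_S-\sum_i\phi(r_i)\le\sum_i w_i(p_i-r_i).\tag{1}$$

This holds term by term. If $r_i\ge1/M$, then $w_i$ is the slope of the concave function $\phi$ at $r_i$. If $r_i<1/M$, then $\phi(r_i)\ge r_i\log M$, while $\phi(p_i)\le p_i\log M$ because $p_i$ is zero or at least $1/M$.

The swap moves mass at most $1/M$ from one value to another. Taking $r=p'$ in Eq. (1), and then reversing the roles of $S$ and $S'$, gives $|\mathcal H_S-\mathcal H_{S'}|\le L/M$. This is the first hypothesis of Lemma 2.1 for both choices of $W$ below.

**Step 2: the lower bound.** Let $W=\mathcal H_S-\mathcal H_D$. By uniformity, Eq. (1) with $r=q$ says that $W\le E[w(x)-w(y)\mid S]$. Lemma 2.1 with $a=w(x)$ gives the lower bound.

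**Step 3: the upper bound.** Let $W=\mathcal H_D-\mathcal H_S-\log B$ and $R=E[p'(y)/q(y)\mid S]$. By uniformity and $\log t\le t-1$,

$$\begin{aligned}
W&=E\Big[\log p(x)-\log p'(y)+\log\frac{p'(y)}{Bq(y)}\ \Big|\ S\Big]\\
&\le E[\log p(x)-\log p'(y)\mid S]+\frac{R-B}{B}.
\end{aligned}\tag{2}$$

It remains to write $R-B$ as an expected difference too. Put

$$U=\frac{1-p(x)}{(N-1)\,q(x)}.$$

We have $0\le U\le1$, because $p(x)$ and $q(x)$ are both at least $1/N$.

Condition on $S$ and on $y$ having value $i$. The count of $i$ rises by one if $y\notin S$ and $x$ has a different value, which happens with probability $(1-m_i/n_i)(1-p_i)$. Otherwise the count is unchanged. The probability $q_i$ that $y$ has value $i$ cancels the denominator in $R$, so

$$R=\sum_i\Big[p_i+\Big(\frac1M-\frac{p_i}{n_i}\Big)(1-p_i)\Big]=1+\frac{c-1}{M}-\frac{N-1}{N}E[U\mid S].\tag{3}$$

Since $E[1/q(y)\mid S]=c$, the definition of $U'$ also gives

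$$R=c-(N-1)E[U'\mid S].\tag{4}$$

Subtracting Eq. (4) from $N$ times Eq. (3), and dividing by $N-1$, yields

$$R=B-E[U-U'\mid S].$$

Hence Eq. (2) says that $W\le E[a-a'\mid S]$ for $a=\log p(x)-U/B$. As $p(x)\ge1/M$ and $B\ge1$, we have $a\in[-L,0]$. Lemma 2.1 gives the upper bound.

The two-sided statement follows by a union bound. ◻

**Discussion.** The swap explains the terms in the interval. The finite population correction $(N-M)/N$ is the probability that the swap changes the subsample. The factor $\log M$ reflects the smallest positive frequency in a subsample. The quantity $B$ is the mean of $p'(y)/q(y)$, so it measures how much a subsample overrepresents the value of one of its own elements.

The ratio $\epsilon_\alpha/\epsilon^*_\alpha$ tends to $\sqrt8$ as $M$ grows. We claim no record for this constant, since sharper martingale inequalities [6] also reduce it along the earlier route.

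### 3.2 Entropy-based Aggregations

Mutual information, conditional entropy, variation of information and conditional mutual information all have the form $\mathcal G=\sum_k\theta_k\mathcal H(Y_k)$. Here the $\theta_k$ are nonzero constants, and each $Y_k$ is a tuple of columns with $c_k$ possible values. Let $B_k$ be $B$ with $c_k$ in place of $c$, and let $\Theta=\sum_k|\theta_k|$.

**Corollary 3.2.** *Let $M\ge2$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$,*

$$\mathcal G_D\le\mathcal G_S+\Theta\,\epsilon^*_\alpha+\sum_{k:\,\theta_k>0}\theta_k\log B_k .$$

*Proof.* As before, we may assume that $M<N$ and discard values that do not occur in $D$. For the variable $Y_k$, take the pair $(W_k,a_k)$ from Step 3 if $\theta_k>0$, and from Step 2 if $\theta_k<0$. Then $W=\sum_k|\theta_k|W_k$ and $a=\sum_k|\theta_k|a_k$ satisfy Lemma 2.1 with $L=\Theta(1+\log M)$. ◻

Applying the corollary to $-\mathcal G$ gives a lower bound.

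## 4 APPLICATION

The algorithms EntropyRank and EntropyFilter [10] enlarge a subsample until the confidence intervals of mutual information scores separate from one another or from a threshold. Corollary 3.2 can supply those intervals. It replaces the deviation term $3\epsilon_{\alpha/3}$ used in [10] by $3\epsilon^*_\alpha$ and keeps the same bias terms.

Suppose there are $C$ scores, each with $T$ possible subsample sizes fixed in advance. By a union bound, all the intervals are valid with probability at least $1-2\alpha CT$. On that event, every comparison certified by the intervals is correct.

## 5 RELATED WORK

The closest work is that of Wang and Ding [10], to whom the theorem is due. Their two-part proof parallels the analysis for independent samples, where Antos and Kontoyiannis [1] obtain concentration from bounded differences and Paninski [8] bounds the bias by $\log(1+(c-1)/M)$. Chen and Wang [4] build approximate ranking and filtering algorithms on the same two-part analysis.

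General bounded difference inequalities for sampling without replacement have been proved by martingales [5, 6] and by modified log-Sobolev inequalities [9]. They concentrate a statistic around its mean, so an application to entropy still needs a bias estimate. Lemma 2.1 needs neither technique because it takes an explicit function $a$ as input.

The proof of Lemma 2.1 is Chatterjee's version of Stein's method of exchangeable pairs [3, Theorem 1.5], with his conditional expectation identity relaxed to an inequality. The swap is a lazy step of the classical Bernoulli-Laplace chain. Chatterjee uses the analogous random transposition for linear permutation statistics [3, Proposition 1.1].

The idea of evaluating the frequency of $y$ after inserting it, as in Eq. (2), comes from the exchangeability analysis of Laplace's add-one estimator by Catoni [2] and by Mourtada and Gaïffas [7]. That analysis bounds an expected risk under independent sampling. Our contribution is the pair of functions $a$ in Steps 2 and 3, including the correction $U$ that recovers the exact finite population bias term.

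## 6 CONCLUSION

The confidence interval for subsampled empirical entropy follows from one reversible swap. A tangent inequality gives both the stability of entropy and the lower bound, and a count of what the swap changes gives the upper bound. It would be interesting to find equally simple functions $a$ for other nonlinear aggregations.
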